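# A One-Triangle Proof for Online Ranking with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online feedback arc set problem, the vertices of a tournament arrive one at a time and must be inserted irrevocably into a ranking. Chen, Im, Moseley, Xu, and Zhang showed that if a uniformly random $\lambda$-fraction of the vertices is revealed in advance, the best competitive ratio is $\Theta(1/\lambda)$. Their analysis bounds the costs caused by sampled and online vertices separately and gives the ratio $3+1/\lambda$. This paper gives a short, self-contained proof of their theorem that needs no such split. Its only probabilistic step concerns three fixed vertices, and it gives the ratio $2+1/\lambda$ for the same algorithm. The matching lower bound follows by comparing two tournaments.

## 1 Introduction

Pairwise comparisons are often inconsistent, so a ranking built from them has to contradict some of them. The Feedback Arc Set (FAS) problem in tournaments asks for a ranking that contradicts as few as possible. Offline, the pivot algorithm, which is quicksort with random pivots, is a 3-approximation (Ailon, Charikar, and Newman 2008). Online, with an adversarial arrival order, every algorithm has competitive ratio $\Omega(n)$ (Chen et al. 2024).

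A sample removes this obstacle. The main theorem of Chen et al. (2024, Theorem 3) states that a uniform sample of $\lambda n$ vertices allows a ratio of $O(1/\lambda)$, and that no algorithm does asymptotically better. This paper asks how much must be added to the offline analysis of the pivot algorithm to obtain that upper bound. The answer is one monotonicity inequality.

### 1.1 Our Contributions

We prove both directions of the theorem from first principles (Theorems 1 and 2).

The pivot algorithm pays for a directed triangle only if one of its vertices is inserted before other vertices have pulled the triangle apart. We fix a triangle and condition on the sample meeting it. This moves the triangle earlier in the order, so it is at least as likely to be intact when its turn comes. It also makes the first of its vertices uniformly random, which is the symmetry that the offline proof needs. Thus the offline proof goes through with a loss of $1/p$, where $p\ge 1-(1-\lambda)^3$ is the probability that the sample meets a given triple.

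The same proof applies when vertices are sampled independently. It therefore also gives the extra-sampling guarantee of Chen et al. (2024, Theorem 5), without their concentration bound (Theorem 3). Table 1 compares the two treatments.

| | Chen et al. (2024) | This paper |
|---|---|---|
| Upper bound | $3+1/\lambda$, from two separate cost bounds | $2+1/\lambda$, from one lemma on a triple |
| Lower bound | $\Omega(1/\lambda)$, via the fully online lower bound | $1/(10\lambda)$, from two tournaments |
| Extra sampling | $O(1/\lambda)$ with constant probability | $2+1/\lambda$ in expectation |

Table 1: Guarantees and how they are proved.

### 1.2 Related Work

The algorithm and the $\Theta(1/\lambda)$ theorem are due to Chen et al. (2024), who build on the corresponding result for correlation clustering (Lattanzi et al. 2021). They bound the expected cost caused by sampled vertices by $3\cdot\mathrm{OPT}$ and the remaining expected cost by $\mathrm{OPT}/\lambda$. Their proceedings paper omits the proofs of these two bounds. We have not seen the full version, so our comparison is with the published outline.

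Charging to directed triangles, the symmetry among a triangle's vertices, and the fact that each pair is separated by only one pivot all come from Ailon, Charikar, and Newman (2008). Ailon and Mohri (2008) present these ideas without linear programming, as we do.

The closest relative of our monotonicity step is an argument for set cover by Gupta, Kehne, and Levin (2024), reproduced by Hebbar et al. (2026, Lemma 2.2). It tracks a residual cost that decreases as the sample is processed, and averages over the steps to charge the online phase to the sampling phase. That argument can be adapted to FAS. One must then bound the online cost by the number of surviving triangles, express the expected cost of each sampled step through that number, average, and still prove the offline bound for the sample. We apply monotonicity to one event inside the offline proof, which removes the first three steps.

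Our lower bound uses known ideas. Forcing an early commitment on two vertices goes back to Mathieu, Sankur, and Schudy (2010). Hiding a gadget of size $\Theta(1/\lambda)$ from the sample is the approach of Lattanzi et al. (2021) and Chen et al. (2024).

## 2 Preliminaries

Throughout, $G=(V,E)$ is a tournament on $n\ge3$ vertices, $\lambda\in(0,1]$, and $k:=\lambda n$ is an integer.

**Definition 1** (Minimum Feedback Arc Set). *An edge $(u,v)\in E$ is backward in a ranking of $V$ if $v$ precedes $u$. The cost of a ranking is its number of backward edges, and $\mathrm{OPT}$ is the minimum cost.*

**Definition 2** (Semi-online Minimum Feedback Arc Set). *An adversary fixes $G$. The algorithm receives $G[S]$ for a uniformly random set $S\subseteq V$ of size $k$. The other vertices then arrive in an order chosen by the adversary, each revealing its edges to the vertices seen so far. The algorithm keeps a ranking of these vertices and may never change the relative order of two of them.*

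Let $\mathrm{ALG}$ be the cost of the final ranking. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ against every adversary. Our upper bound allows the arrival order to depend on the sample and on the algorithm's random choices. Our lower bound uses an order fixed in advance.

## 3 Online Minimum Feedback Arc Set

Section 3.1 recalls the algorithm and records two deterministic facts about it. Section 3.2 proves the upper and lower bounds.

### 3.1 Algorithmic Framework

> **Algorithm 1: Semi-online Pivot** (Chen et al. 2024)
>
> 1. Start with an empty binary tree. Insert the vertices of $S$ in uniformly random order, and then the other vertices as they arrive.
> 2. To insert $v$, search from the root. At a vertex $r$, go left if $(v,r)\in E$ and right if $(r,v)\in E$. Put $v$ in the empty position where the search ends.
> 3. The ranking is the inorder traversal of the tree.

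Adding a leaf preserves the order of the earlier vertices, so this is a valid online algorithm. Write $\mathsf{lca}(u,v)$ for the lowest common ancestor of $u$ and $v$ in the final tree.

**Definition 3** (Bad Triangle, Intact Triangle, Pivot). *A bad triangle is the vertex set $\mathbf t$ of a directed 3-cycle. It is intact at a given moment if none of its vertices has been inserted and their three searches would end at the same empty position. A vertex $w\in\mathbf t$ is the pivot of $\mathbf t$ if $\mathbf t$ is intact just before $w$ is inserted.*

Insertions only extend search paths, so a triangle that stops being intact never becomes intact again. A triangle has at most one pivot, and it may have none. The next two observations hold for every insertion order.

**Observation 1.** *If $w$ is the pivot of a bad triangle $\{u,v,w\}$, then $\mathsf{lca}(u,v)=w$.*

*Proof.* The searches for $u$ and $v$ both reach $w$. Since the triangle is a directed cycle, they leave $w$ in opposite directions. ∎

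**Observation 2.** *$\mathrm{ALG}$ is at most the number of bad triangles that have a pivot.*

*Proof.* Let $(u,v)$ be a backward edge and let $w=\mathsf{lca}(u,v)$. By the insertion rule, an edge between a vertex and its descendant is never backward, so $w\notin\{u,v\}$. Hence $v$ is in the left subtree of $w$ and $u$ is in the right subtree. This gives $(v,w),(w,u)\in E$, so $\{u,v,w\}$ is a bad triangle.

Since $u$ and $v$ are descendants of $w$, they were inserted after $w$, and their searches lead through the position that $w$ took. Thus $w$ is the pivot. The edge $(u,v)$ is the one opposite the pivot, so distinct backward edges give distinct triangles. ∎

### 3.2 Semi-online Minimum Feedback Arc Set

**Theorem 1.** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\;\le\;\frac{3}{1-(1-\lambda)^3}\cdot\mathrm{OPT}\;\le\;\Big(2+\frac1\lambda\Big)\cdot\mathrm{OPT}.$$

**Notation and Analysis Framework.** The sample meets a given triple of vertices with probability
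$$p:=1-\binom{n-k}{3}\Big/\binom n3\;\ge\;1-(1-\lambda)^3 .$$
The following lemma says that each vertex of a triangle has at least a $p/3$ share of the chance of being its pivot, whatever the adversary does. The theorem follows by summing over the backward edges of an optimal ranking.

**Lemma 1.** *For every bad triangle $\mathbf t$ and every $w\in\mathbf t$,*
$$\Pr[w\text{ is the pivot of }\mathbf t]\;\ge\;\frac p3\cdot\Pr[\mathbf t\text{ has a pivot}].$$

*Proof.* View the ordered sample as the first $k$ entries of a uniformly random permutation of $V$. In this permutation, let $z$ be the first vertex of $\mathbf t$, let $f$ be its position, and let $\rho$ be the relative order of $V\setminus\mathbf t$. The order of $\mathbf t$, the set of positions it occupies, and $\rho$ are independent. So $z$, $f$, and $\rho$ are independent, $z$ is uniform on $\mathbf t$, and $\Pr[f\le k]=p$.

Let $I$ be the event that $\mathbf t$ is intact after the first $\min(f-1,k)$ insertions. These insertions form a prefix of $\rho$. Hence $I$ depends only on $f$ and $\rho$, and for fixed $\rho$, decreasing $f$ cannot make $I$ fail. Therefore $\Pr[I\mid f=i]$ is non-increasing in $i$, and
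$$\Pr[I\mid f\le k]\;\ge\;\Pr[I]. \tag{1}$$

If $z=w$, $f\le k$, and $I$ holds, then $w$ is the pivot of $\mathbf t$. If $\mathbf t$ has a pivot, then $I$ holds, because the pivot is inserted after that prefix and $\mathbf t$ is intact until then. Both implications are true for every order of the online vertices. Thus
$$\Pr[w\text{ is the pivot of }\mathbf t]\;\ge\;\frac p3\Pr[I\mid f\le k]\;\ge\;\frac p3\Pr[I]\;\ge\;\frac p3\Pr[\mathbf t\text{ has a pivot}].\qquad∎$$

*Proof of Theorem 1.* Let $F$ be the set of backward edges of an optimal ranking. Every bad triangle contains an edge of $F$. Applying Observation 2, Lemma 1, and Observation 1 in turn,
$$
\begin{aligned}
\mathbb E[\mathrm{ALG}]
&\le\sum_{(u,v)\in F}\ \sum_{w:\{u,v,w\}\text{ bad}}\Pr[\{u,v,w\}\text{ has a pivot}]\\
&\le\frac3p\sum_{(u,v)\in F}\ \sum_{w:\{u,v,w\}\text{ bad}}\Pr[w\text{ is the pivot of }\{u,v,w\}]\\
&\le\frac3p\sum_{(u,v)\in F}\ \sum_{w\in V}\Pr[\mathsf{lca}(u,v)=w]\;=\;\frac3p\cdot\mathrm{OPT}.
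\end{aligned}
$$
This proves the first inequality. For the second, put $\mu=1-\lambda\in[0,1)$ and note that
$$(2+1/\lambda)(1-\mu^3)=(3-2\mu)(1+\mu+\mu^2)=3+\mu+\mu^2-2\mu^3\ge3.\qquad∎$$

**Remark.** When $\lambda=1$, the conditioning in (1) is vacuous, and what remains is the classical proof that the pivot algorithm is a 3-approximation. Inequality (1) is the only estimate added to handle the adversary.

**Hardness Result.** We now prove the other half of the theorem of Chen et al.

**Theorem 2.** *If a randomized semi-online algorithm is $c$-competitive, then $c>\frac1{10\lambda}$.*

*Proof.* Let $m=\lfloor 1/(2\lambda)\rfloor$, which is at most $n/2$ because $\lambda n\ge1$. Some tournament has $\mathrm{OPT}>0$, so $c\ge1$. It suffices to show that $c\ge(m-2)/2$, since then
$$\frac1{2\lambda}<m+1\le2c+3\le5c.$$
We may therefore assume $m\ge3$.

Let $V=\{1,\dots,n\}$ and $W=\{2,\dots,m-1\}$. Let $G_0$ have the edge $(i,j)$ for all $i<j$. Obtain $G_1$ from $G_0$ by reversing the edges between $W$ and $\{1,m\}$. Then $\mathrm{OPT}(G_0)=0$. Also $\mathrm{OPT}(G_1)\le1$, because exchanging $1$ and $m$ in the natural ranking leaves only $(1,m)$ backward. The adversary presents $1$, then $m$, then the rest in increasing order, skipping sampled vertices.

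Run the algorithm on both tournaments with the same sample and the same random choices. With probability at least $1-m\lambda\ge1/2$, the sample misses $\{1,\dots,m\}$. The two runs then see identical input until $1$ and $m$ have been placed, so they order this pair in the same way.

- If $m$ precedes $1$, each path $1\to w\to m$ of $G_0$ with $w\in W$ contains a backward edge.
- If $1$ precedes $m$, each path $m\to w\to1$ of $G_1$ with $w\in W$ contains a backward edge.

In either case the $m-2$ paths are edge-disjoint, so
$$\frac{m-2}{2}\le\mathbb E[\mathrm{ALG}(G_0)]+\mathbb E[\mathrm{ALG}(G_1)]\le c\,\big(\mathrm{OPT}(G_0)+\mathrm{OPT}(G_1)\big)\le c.\qquad∎$$

## 4 Extra Sampling Model

The proof of the main theorem is complete, and this section records a by-product. In the extra sampling model of Chen et al. (2024), each vertex $v$ belongs to $S$ independently with a known probability $q_v$, where $\sum_v q_v=\lambda n$. The algorithm may sample further vertices before the online phase. Let
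$$\delta:=\frac12\sum_v|q_v-\lambda|=\sum_{v:\,q_v<\lambda}(\lambda-q_v).$$

**Theorem 3.** *There is a $(2+1/\lambda)$-competitive algorithm that samples $\delta$ extra vertices in expectation.*

*Proof.* Form a set $L$ by the resampling rule of Chen et al., treating the vertices independently.

- If $q_v\ge\lambda$, include $v$ with probability $\lambda/q_v$ when $v\in S$, and exclude it otherwise.
- If $q_v<\lambda$, include $v$ when $v\in S$, and otherwise include it with probability $(\lambda-q_v)/(1-q_v)$.

Each vertex lies in $L$ independently with probability $\lambda$, and $\mathbb E|L\setminus S|=\delta$. Insert $L$ in uniformly random order, then $S\setminus L$, then the online vertices.

For the analysis, generate the ordered set $L$ by giving the vertices independent uniform times in $[0,1]$ and listing those with time at most $\lambda$ in increasing order of time. In the proof of Lemma 1, let $z$ be the earliest vertex of $\mathbf t$, let $f$ be its time, and let $\rho$ be the vector of times outside $\mathbf t$. These are independent, and $z$ is uniform on $\mathbf t$. Let $I$ be the event that $\mathbf t$ is intact after the vertices with time below $\min(f,\lambda)$ have been inserted.

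Again $I$ depends only on $f$ and $\rho$, and decreasing $f$ cannot make it fail. So the proof of Lemma 1 applies with $f\le\lambda$ in place of $f\le k$ and with $p=1-(1-\lambda)^3$. The proof of Theorem 1 is unchanged. ∎

By Markov's inequality, $\mathrm{ALG}\le(6/\lambda)\cdot\mathrm{OPT}$ with probability at least $1/2$. This implies Theorem 5 of Chen et al. (2024), which gives, for $\gamma\in(0,1)$, the ratio $O(1/(\gamma\lambda))$ with probability at least $1-e^{-(1-\gamma)^2/2}$, a quantity below $1/2$.

## 5 Conclusion

The $O(1/\lambda)$ guarantee for online ranking with a sample follows from the offline analysis of the pivot algorithm and the fact that an earlier triangle is at least as likely to be intact. The optimal ratio lies between $1/(10\lambda)$ and $2+1/\lambda$. We have not tried to determine its leading constant.
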